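# Minimax rates for latent position estimation in high-dimensional random dot product graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with low degrees and many triangles call for latent spaces of high dimension. We determine the minimax rate for estimating the latent positions of a random dot product graph, in two-to-infinity norm and up to rotation, when the dimension $d$ is at least the bound $\kappa\ge2$ on the condition number. If the nonzero eigenvalues of the probability matrix are at least $\lambda\ge1$ and there are $n\ge7d\lambda$ vertices, the rate is
$$\min\Big\{1,\ \Big(\frac{\sqrt{\kappa d}+\log\lambda}{\lambda}\Big)^{1/2},\ \Big(\frac{\kappa^2}{\lambda}\Big)^{1/6}\Big\}.$$
The bounds agree up to absolute constants, unless $\lambda$ exceeds $\kappa$ or $\kappa^2$ by only a polylogarithmic factor in $n$, in which case they agree up to such a factor. No incoherence or degree condition is assumed. The rate eventually stops growing with $d$. For bounded $\kappa$, all positions can therefore be estimated uniformly with polylogarithmic average degree and nearly linear dimension, where the worst-case error of the adjacency spectral embedding diverges. The optimal estimator combines triangular linear systems in the adjacency matrix with a fit in factorization norm.

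## 1 Introduction

An embedding turns a network into a point cloud, on which clustering, testing and regression can be carried out. Under the random dot product graph (RDPG; Young and Scheinerman, 2007; Athreya et al., 2018), the embedding estimates a true cloud of latent positions, whose inner products are the edge probabilities. The standard estimate is the adjacency spectral embedding (ASE; Sussman et al., 2012). Its accuracy is usually measured at the worst vertex, after the best rotation.

In fixed dimension this problem is well understood. Upper bounds for the ASE appear in Lyzinski et al. (2014) and Rubin-Delanchy et al. (2022), and Xie and Xu (2020) found the minimax rate in Frobenius norm. Yan and Levin (2023) proved a two-to-infinity lower bound over models with condition number at most $\kappa$ and smallest nonzero eigenvalue at least $\lambda$. It shows that the ASE is nearly optimal in the classical setting. Their bound requires $\kappa\ge3d$, and they asked what happens when $d\ge\kappa$.

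This question matters because low-dimensional models cannot reproduce the many triangles found among low-degree vertices of real networks (Seshadhri et al., 2020; Sansford et al., 2023). In high dimension, however, a typical vertex may have far fewer edges than unknown coordinates.

Row-wise perturbation theory (Cape et al., 2019; Abbe et al., 2020; Chen et al., 2021) does not settle the question. Later work reduces the dependence on conditioning (Zhou and Chen, 2023) and coherence (Yan and Levin, 2024), and studies heterogeneous noise (Liu et al., 2026). The basic obstacle is that the two spectral constraints allow hubs whose noise exceeds every signal eigenvalue. We know of no earlier uniform consistency result over this class when $d$ is large compared with $\lambda$.

We answer the question for the RDPG, outside two logarithmic windows in which a polylogarithmic gap remains (Theorem 1). Counting parameters suggests a squared error of $d/\lambda$. The true squared error grows only like $\sqrt{\kappa d}/\lambda$, and it saturates at $(\kappa^2/\lambda)^{1/3}$. Saturation occurs because the vertices that are hardest to locate must be rare, so that one rotation can absorb their errors while barely moving the others.

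Several ingredients come from other settings. Our estimator runs online kernel least squares (Kivinen et al., 2004) with edges in place of kernel values. Like self-avoiding-walk estimators (Massoulié, 2014; Hopkins and Steurer, 2017), it sums over paths that repeat no edge. Passing from Gram matrices to positions adapts an argument of Kretschmann et al. (2008). Splitting a matrix into row-bounded and column-bounded parts is familiar from Schur multipliers (Davidson and Donsig, 2007) and random graphs (Le et al., 2017). Our main technical step, Lemma 5, bounds products of noise matrices using the top eigenvalue in place of the maximum degree.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The largest row norm of $M$ is $\|M\|_{2,\infty}$. Subscripts $M_{ST}$ and $X_S$ denote submatrices, padded with zeros when needed. The symbols $c,C,\lesssim,\asymp$ involve absolute constants only, and $\ell=\log n$.

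## 2 Low-rank Models and Distances

**Definition 1 (RDPG).** Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, and suppose that all entries of $P=XX^T$ lie in $[0,1]$. The RDPG with latent positions $X$ has a symmetric adjacency matrix $A$ with independent entries $A_{ij}\sim\operatorname{Bern}(P_{ij})$ for $i<j$.

In particular $\|x_i\|\le1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $X^TX$. The parameter class and loss of Yan and Levin (2023), for positive signature, are
$$\mathcal P(\kappa,\lambda)=\{X:\ \lambda_d\ge\lambda,\ \lambda_1\le\kappa\lambda_d\},\qquad \tilde d(Y,X)=\min_{O\in\mathbb O_d}\|Y-XO\|_{2,\infty},$$
where $\mathbb O_d$ is the orthogonal group. We study
$$\mathcal R=\inf_{\hat X}\sup_{X\in\mathcal P(\kappa,\lambda)}\mathbb E\,\tilde d(\hat X,X),$$
allowing randomized estimators. The zero estimator gives $\mathcal R\le1$. The class is empty unless $n\ge d\lambda$, because $\operatorname{tr}P\le n$.

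We control $\tilde d$ through the factorization norm
$$\gamma_2(M)=\min\{\|U\|_{2,\infty}\|V\|_{2,\infty}:\ M=UV^T\}.$$
This norm is invariant under transposition, is at most $\|M\|_{2,\infty}$, and can be computed by semidefinite programming (Linial et al., 2007). The next lemma, proved in Appendix A, involves no eigenvalue.

**Lemma 1.** Let $X,Y,Y',U,U'\in\mathbb R^{n\times d}$.

(i) $\tilde d(Y,Y')^2\le2\gamma_2(YY^T-Y'Y'^T)$.

(ii) Suppose that $G=XX^T+XU^T+U'X^T+R$, and let $\hat X$ minimize $\gamma_2\big(\tfrac12(G+G^T)-YY^T\big)$ over $Y\in\mathbb R^{n\times d}$. Then
$$\tilde d(\hat X,X)\le\tfrac32\|U\|_{2,\infty}+\tfrac32\|U'\|_{2,\infty}+2\gamma_2(R)^{1/2}.$$

## 3 Main Results

**Theorem 1.** Let $2\le\kappa\le d$, $\lambda\ge1$ and $n\ge7d\lambda$, and define
$$\varepsilon=\min\Big\{1,\ \Big(\frac{\sqrt{\kappa d}+\log\lambda}{\lambda}\Big)^{1/2},\ \Big(\frac{\kappa^2}{\lambda}\Big)^{1/6}\Big\}.$$
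Then $c\varepsilon\le\mathcal R\le C\varepsilon\log^{30}n$. If $\lambda$ lies in neither of the intervals $(\kappa,\kappa\log^{60}n)$ and $(\kappa^2,\kappa^2\log^{60}n)$, then
$$\mathcal R\asymp\varepsilon .$$

The lower bound comes from a packing in which many hubs move at once. The upper bound comes from Theorem 2 below, after a preliminary estimate of $\lambda_1$. Details are in Appendices B and C.

### 3.1 Illustrative Examples

The well-conditioned case already shows both regimes.

**Corollary 1.** Let $\kappa=2$, $\lambda\ge4\log^{60}n$ and $2\le d\le n/(7\lambda)$. Then
$$\mathcal R\asymp\begin{cases}(\sqrt d+\log\lambda)^{1/2}\lambda^{-1/2},& d\le\lambda^{4/3},\\ \lambda^{-1/6},& d\ge\lambda^{4/3}.\end{cases}$$

The expected average degree is at most $\lambda_1$. Thus uniform consistency is possible even when the degree is polylogarithmic and $d$ is within a polylogarithmic factor of $n$.

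To see where the exponents come from, put
$$r=\lceil2\lambda\rceil,\qquad \alpha^2=\frac{\lambda}{2r}\in\big[\tfrac16,\tfrac14\big].\tag{1}$$
Place $2r$ vertices at $\alpha e_s$ for each basis vector $e_s$, one hub at $(2\sqrt d)^{-1}\sum_se_s$, and all other vertices at the origin. This configuration belongs to $\mathcal P(2,\lambda)$. Even with the other positions known, least squares estimates the hub with mean squared error of order $\sqrt d/\lambda$.

Informally, a hub spread over $b$ directions has squared error $\sqrt b/\lambda$. The bound on $\lambda_1$ allows only about $\lambda$ hubs to share those directions. A rotation correcting all of them displaces the other vertices by about $\lambda/b$ in squared norm. The two costs balance at $b=\lambda^{4/3}$, where both equal $\lambda^{-1/3}$.

The same example defeats the ASE, whose columns are the $d$ leading eigenvectors of $A$ scaled by the square roots of their absolute eigenvalues. The effect of hubs on the adjacency spectrum is classical (Chung et al., 2003).

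**Proposition 1.** If $\lambda\ge1$, $d\ge C\lambda^2$ and $n\ge7d\lambda$, the worst-case risk of the ASE over $\mathcal P(2,\lambda)$ is at least $c\lambda^{1/4}d^{1/8}$.

*Proof.* In the example, the hub's degree $\Delta$ is binomial with mean at least $0.8\lambda\sqrt d$. With probability at least $1/2$, we have $\Delta\ge\lambda\sqrt d/2\ge144\lambda^2$. Deleting the hub leaves components of size at most $6\lambda$. If $u$ is the leading unit eigenvector and $u_0$ its hub coordinate, then
$$\sqrt\Delta\le u^TAu\le2|u_0|\sqrt\Delta+6\lambda,$$
so $|u_0|\ge1/4$. The hub's estimated position has norm at least $\Delta^{1/4}/4$, while its true norm is $1/2$. ∎

### 3.2 Upper bounds

Suppose for now that the eigenvalues of $X^TX$ lie in a known interval $[\lambda,\kappa\lambda]$. For each vertex $i$ we seek weights $w_i$ on other vertices with $X^Tw_i\approx x_i$. Gradient descent for this problem uses only inner products, which can be replaced by fresh edges. Repeating the procedure on new vertices filters noise out of the weights. Two sets of weights then give an estimate $w_j'^TAw_i$ of $x_j^Tx_i$.

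Set $h=\lceil\log_2n\rceil+2$, $T=\lceil16\kappa\ell\rceil$ and $m=(8h-2)T$.

1. **Folds.** Assign the vertices independently and uniformly to $m$ batches. Group the batches into four *long folds* of $(h+1)T$ ordered batches and $4h-6$ *short folds* of $T$ ordered batches.

2. **Gradient descent.** Give the vertices in the $b$-th batch of a fold $S$ the step size
$$\eta_b=\frac{4m}{\lambda\,(8\kappa+(b-T)_+)},$$
and collect these in a diagonal matrix $H_S$. Let $A_S^<$ keep those entries $A_{kl}$ with $k,l\in S$ for which $k$ is in a strictly later batch than $l$. Put $\hat K_S=(H_S^{-1}+A_S^<)^{-1}$.

3. **Routes.** Reserve two short folds $F,F'$. Arrange the rest into four lists, each consisting of a long fold followed by $h-2$ short ones, with vertex sets $V_1,V_2,V_1',V_2'$. Append $F$ to the first two lists and $F'$ to the last two, and call the results *routes*. Let $I_2=V_1\cup V_2'$ and $J_2=V_1\cup V_1'$, and let $I_1,J_1$ be their respective complements.

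4. **Weights.** If $S_1,\dots,S_h=F$ is the route through $V_a$, define the columns of $W\in\mathbb R^{F\times n}$ indexed by $I_a$ to be
$$\hat K_{S_h}A_{S_hS_{h-1}}\cdots\hat K_{S_2}A_{S_2S_1}\hat K_{S_1}A_{S_1I_a}.$$
Define $W'\in\mathbb R^{F'\times n}$ in the same way from $V_a'$ and $J_a$.

5. **Fit.** Put $G=W'^TA_{F'F}W$. Take $\hat X$ as in Lemma 1(ii), and project its rows onto the unit ball. The projection cannot increase the loss.

**Theorem 2.** Let $n\ge3$. Suppose that the eigenvalues of $X^TX$ lie in $[\lambda,\kappa\lambda]$, where $\lambda\ge C\kappa\ell^{32}$. Then, for every $d$,
$$\mathbb E\,\tilde d(\hat X,X)\lesssim\min\Big\{\Big(\frac{\sqrt{\kappa d}+\kappa+\log\lambda}{\lambda}\Big)^{1/2},\ \Big(\frac{\kappa^2}{\lambda}\Big)^{1/6}+\ell^5\Big(\frac{\kappa^2}{\lambda}\Big)^{1/4}\Big\}.$$

The proof is in Appendix D. Steps 1–4 take polynomial time, but Step 5 has a rank constraint. Replacing $YY^T$ by an arbitrary positive semidefinite matrix gives a semidefinite program that does not need $d$. By Lemma 1 in dimension $n$, a factor of its solution obeys the same bound, with $X$ padded by zero columns.

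## 4 Discussion

For $d\ge\kappa$, dimension enters the squared minimax risk through $\sqrt{\kappa d}$, and only until $d\asymp\kappa^{1/3}\lambda^{4/3}$. The saturation depends on the rotation in the loss. It nevertheless benefits procedures based on distances between latent positions, since each such distance is estimated to within $2\tilde d(\hat X,X)$.

Three limitations remain. Our logarithmic exponents are large and unoptimized, and we make no claim about performance at practical sample sizes. We do not know a polynomial-time estimator with exactly $d$ columns that attains the rate. Finally, we treat only positive signature. Positive semidefiniteness both bounds the positions and makes gradient descent contract, so the generalized RDPG needs a different argument.

## A Proof of Lemma 1

(i) Let $g=\gamma_2(YY^T-Y'Y'^T)$. For a $d\times d$ matrix $Q$ with $\|Q\|\le1$, put
$$f_i(Q)=\|y_i\|^2+\|y_i'\|^2-2\langle y_i',Qy_i\rangle.$$
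Given a probability vector $\pi$, let $D=\operatorname{diag}(\pi)^{1/2}$, $M=DYY^TD$ and $M'=DY'Y'^TD$. Duality of the spectral and nuclear norms gives
$$\min_Q\sum_i\pi_if_i(Q)=\operatorname{tr}M+\operatorname{tr}M'-2\|M^{1/2}M'^{1/2}\|_*\le\|M^{1/2}-M'^{1/2}\|_F^2.$$
The inequality of Powers and Størmer (1970) bounds the right side by $\|M-M'\|_*$. This is at most $g$, because $\|DUV^TD\|_*\le\|DU\|_F\|DV\|_F$ for any $U,V$.

By the minimax theorem, a single $Q$ satisfies, for all $i$,
$$f_i(Q)=\|y_i'-Qy_i\|^2+y_i^T(I-Q^TQ)y_i\le g.$$
Write $Q=OS$ with $O$ orthogonal and $0\preceq S\preceq I$. Since $(I-S)^2\preceq I-S^2$, the second summand is at least $\|(O-Q)y_i\|^2$. Hence $\|y_i'-Oy_i\|^2\le2g$.

(ii) Put $\bar U=(U+U')/2$ and $Y=X+\bar U$. The objective at $Y$ is at most $g'=\|\bar U\|_{2,\infty}^2+\gamma_2(R)$. Thus $\gamma_2(\hat X\hat X^T-YY^T)\le2g'$, and (i) gives $\tilde d(\hat X,X)\le\|\bar U\|_{2,\infty}+2\sqrt{g'}$. ∎

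## B Proof of Theorem 1

The remaining proofs use three standard facts.

**(F1)** (Tropp, 2012.) Let $M_k$ be independent $d\times d$ matrices with $0\preceq M_k\preceq bI$ and $\sum\mathbb EM_k=aI$. For $0<\delta\le1$,
$$\mathbb P\Big(\Big\|\sum M_k-aI\Big\|>\delta a\Big)\le2d\,e^{-\delta^2a/(3b)}.$$

**(F2)** (Bousquet, 2002.) Let $\xi_k$ be independent centered Euclidean vectors with $\|\xi_k\|\le b$. Put $s=\sum\mathbb E\|\xi_k\|^2$ and $\sigma^2=\sup_{\|u\|=1}\sum\mathbb E\langle u,\xi_k\rangle^2\le s$. With probability at least $1-e^{-t}$,
$$\Big\|\sum\xi_k\Big\|\lesssim\sqrt s+\sigma\sqrt t+bt.$$

**(F3)** (Tsybakov, 2009, Chapter 2.) Suppose that $M\ge2$ parameters are pairwise at distance at least $\varrho$. If the KL divergence of each of their laws from one fixed law is at most $\frac1{10}\log M$, then the minimax risk is at least $\varrho/8$. This follows from Fano's inequality for $M\ge3$, and from Pinsker's inequality for $M=2$.

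*Proof of Theorem 1.* Appendix C shows that
$$\mathcal R^2\gtrsim\min\Big\{1,\frac{\sqrt{\kappa d}}\lambda,\Big(\frac{\kappa^2}\lambda\Big)^{1/3}\Big\}\qquad\text{and}\qquad\mathcal R^2\gtrsim\frac{\log\lambda}\lambda.\tag{2}$$
The sum of the right sides is at least $\varepsilon^2$, so $\mathcal R\gtrsim\varepsilon$.

For the upper bounds we may take $n$ large, since $\varepsilon\ge\lambda^{-1/2}\ge n^{-1/2}$. If $\lambda\le\kappa$, then $\varepsilon=1$. If $\lambda<\kappa\ell^{60}$, then $\varepsilon\ge\ell^{-30}$. In these cases $\mathcal R\le1$ suffices.

Now let $\lambda\ge\kappa\ell^{60}$. Lemma 6 provides a statistic $\hat L$ that lies in $[\lambda_1/4,16\lambda_1]$ except with probability $C\ell^4/\lambda\lesssim\varepsilon$. Let $\hat\lambda$ be the largest number $2^j\lambda$, with $j\ge0$ an integer, that is at most $\hat L/(16\kappa)$. If there is none, put $\hat\lambda=\lambda$.

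On the good event, $\hat\lambda$ takes one of at most seven values determined by $X$. For each of them, the spectrum of $X^TX$ lies in $[\hat\lambda,128\kappa\hat\lambda]$. Run the estimator with parameters $(128\kappa,\hat\lambda)$. On the good event its loss is at most the sum of seven losses covered by Theorem 2, and it never exceeds $2$.

Since $\hat\lambda\ge\lambda$ and $\kappa\le\sqrt{\kappa d}$, we obtain
$$\mathcal R^2\lesssim\frac{\sqrt{\kappa d}+\log\lambda}{\lambda}.$$
Together with $\mathcal R\le1$, this gives $\mathcal R\lesssim\varepsilon$ for $\lambda\le\kappa^2$, and $\mathcal R\lesssim\ell^{10}\varepsilon$ for $\lambda<\kappa^2\ell^{60}$. For $\lambda\ge\kappa^2\ell^{60}$, the second bound in Theorem 2 also gives $\mathcal R\lesssim(\kappa^2/\lambda)^{1/6}$. ∎

## C Theorem 1: The lower bound

### C.1 Constructing a Packing Set

Take $r,\alpha$ from (1), and let $k=\lfloor\kappa/2\rfloor\ge\kappa/4$. Since $k+1\le\kappa\le d$, the integer $b_{\max}=\lfloor d/(k+1)\rfloor$ is at least $\max\{1,d/(2\kappa)\}$. For an integer $1\le b\le b_{\max}$, put
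$$t=bk,\qquad q=\min\{t,\lfloor\kappa\lambda\rfloor-1\}.$$
Then $q\ge1$ and $q/t\gtrsim\min\{1,\lambda/b\}$.

Label $b+t$ of the standard basis vectors as $f_a$ and $g_{a,s}$, where $a\le b$ and $s\le k$. Let $V\in\mathbb R^{t\times d}$ have rows $g_{a,s}^T$. Fix $0<\delta\le1/4$. For $\Omega\in\{\pm1\}^{q\times t}$ with rows $\omega_i^T$, define $X_\Omega$ as follows.

- Place $r$ *anchors* at each of the points $\alpha(f_a\pm g_{a,s})$.
- Place $2r$ vertices at $\alpha e$ for each unlabelled basis vector $e$.
- Place *hubs* at $y_0=(2\sqrt b)^{-1}\sum_af_a$ and at $y_i=y_0+\delta t^{-1/2}V^T\omega_i$ for $1\le i\le q$.

This uses at most $6d\lambda+d\le n$ vertices, and the rest go to the origin.

All squared norms are at most $1/2$. All inner products are nonnegative, since $\delta/\sqrt t\le1/(2\sqrt b)$ and $\langle y_i,y_j\rangle\ge1/4-\delta^2$. Without the hubs, $X_\Omega^TX_\Omega$ is diagonal with entries $\lambda$ and $k\lambda$. The hubs add a positive semidefinite matrix of trace at most $(q+1)/2\le\kappa\lambda/2$. Hence $X_\Omega\in\mathcal P(\kappa,\lambda)$.

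Because $q\le t$, at least half of all sign matrices satisfy $\|\Omega\|\le C\sqrt t$ (Vershynin, 2018, Theorem 4.4.5). Among these, start from a pair $\pm\Omega$ and choose a maximal family with pairwise Hamming distances at least $qt/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-qt/8}$ of all sign matrices. The family therefore has size $M\ge\max\{2,e^{qt/8}/2\}$, so $\log M\ge qt/16$.

**Lemma 2.** Distinct members of this family satisfy $\tilde d(X_{\Omega'},X_\Omega)\gtrsim\min\{\delta,\sqrt{q/t}\}$.

*Proof.* Let $\varrho=\|X_\Omega O-X_{\Omega'}\|_{2,\infty}$ for some $O\in\mathbb O_d$. Subtracting the rows of paired anchors gives $\|V(O-I)\|_F\le\varrho\sqrt t/\alpha$. Subtracting the row of $y_0$ from those of the other hubs gives
$$\delta t^{-1/2}\|\Omega VO-\Omega'V\|_F\le2\varrho\sqrt q.$$
Since $\|\Omega-\Omega'\|_F^2\ge qt$, it follows that
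$$\delta\sqrt q\le2\varrho\sqrt q+\delta t^{-1/2}\|\Omega\|\,\|V(O-I)\|_F\le2\varrho\sqrt q+C\delta\varrho\sqrt t.\qquad∎$$

### C.2 Bounding the KL Divergence

Compare each $X_\Omega$ with the configuration obtained from $\Omega=0$, using
$$\operatorname{KL}(\operatorname{Bern}(u)\,\|\operatorname{Bern}(v))\le\frac{(u-v)^2}{v(1-v)}.$$
There are $2rqt$ hub–anchor probabilities that change. Each moves by $\alpha\delta/\sqrt t$ from $\alpha/(2\sqrt b)$. At most $q^2/2$ hub–hub probabilities change, each by at most $\delta^2$ from $1/4$. The divergence is thus at most
$$7q\lambda\delta^2\sqrt b+3q^2\delta^4\le qt\Big(\frac{7\lambda\delta^2}{k\sqrt b}+3\delta^4\Big).$$
Take $\delta^2=c\min\{1,k\sqrt b/\lambda\}$ with $c$ small. Then (F3) and Lemma 2 give
$$\mathcal R^2\gtrsim\min\{1,\ \kappa\sqrt b/\lambda,\ \lambda/b\}.$$
If $\kappa>\lambda^2$, take $b=1$. Otherwise take $b=\min\{b_{\max},\lceil(\lambda^2/\kappa)^{2/3}\rceil\}$. This proves the first bound in (2).

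For the second, start with $2r$ vertices at each $\alpha e_s$ and the rest at the origin. Multiplying one nonzero row by $1+\delta$, where $\delta\le1/2$, gives $2rd\ge8\lambda$ alternatives with spectra in $[\lambda,\lambda+1]$. Rotations preserve row norms, so the alternatives are $\alpha\delta$-separated. Their divergences from the starting law are at most $2\lambda\delta^2$. Apply (F3) with $\delta^2=c\log(8\lambda)/\lambda$. ∎

## D Proof of Theorem 2

Put $L=\kappa\lambda$ and $E=A-P$. The diagonal of $A$ is never used. Since $d\lambda\le n$, the hypothesis forces $n$ to be large. We have
$$\|P\|\le L,\qquad\|P\|_{2,\infty}\le\sqrt L.$$

The vectors $(X^TX)^{-1/2}x_i$ have squared norm at most $1/\lambda$. By (F1), with probability at least $1-1/n$, every batch $B$ satisfies
$$\frac\lambda{2m}I\preceq X_B^TX_B\preceq\frac{3L}{2m}I.\tag{3}$$
The loss is at most $2$, so we may fix a partition satisfying (3).

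With $C_1\ge1$ the constant of Lemma 5, set
$$\eta=\frac m{2L},\qquad\beta=\sqrt{8h\eta},\qquad\mu=C_1\ell^3\sqrt L,\qquad\vartheta=2\mu\eta.$$
Here $\eta$ is the largest step size, and
$$\frac1\lambda\le\eta\lesssim\frac{\ell^2}\lambda,\qquad\beta\lesssim\frac{\ell^{3/2}}{\sqrt\lambda},\qquad\vartheta\lesssim\ell^5\sqrt{\frac\kappa\lambda},\qquad\frac1n\le\beta\le\vartheta\le\frac12.\tag{4}$$
Write $|B|$ for the largest norm of a row or column of a matrix $B$.

### D.1 A Single Fold

Let $K_S$ be $\hat K_S$ with $P$ in place of $A$.

**Lemma 3.** For every fold $S$,
$$\|I-X_S^TK_SX_S\|\le n^{-4},\qquad|K_S-H_S|^2\le\eta^3.$$
Both $K_SX_S$ and $K_S^TX_S$ have spectral norm at most $\sqrt\eta$ and row norms at most $\eta$. If $S$ is long, then $Z=K_S^TX_S$ also satisfies
$$\|Z\|_{2,\infty}\le32/\lambda,\qquad\|Z\|^2\le64/\lambda.\tag{5}$$

*Proof.* Index the batches by $1,\dots,b_*$. Put $D_b=\eta_bX_b^TX_b$ and $\Phi_{b,c}=(I-D_b)\cdots(I-D_{c+1})$, with $\Phi_{b,b}=I$. Forward substitution gives the blocks
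$$(K_S)_{bb}=\eta_bI,\qquad(K_S)_{bc}=-\eta_b\eta_cX_b\Phi_{b-1,c}X_c^T\quad(b>c),$$
$$(K_SX_S)_b=\eta_bX_b\Phi_{b-1,0},\qquad(X_S^TK_S)_b=\eta_b\Phi_{b_*,b}X_b^T,$$
and also $X_S^TK_SX_S=I-\Phi_{b_*,0}$.

Let $a_b=8\kappa+(b-T)_+$. By (3), $(2/a_b)I\preceq D_b\preceq I$. The first $T$ batches already give $\|\Phi_{b_*,0}\|\le e^{-T/(4\kappa)}\le n^{-4}$.

Since $D_b\preceq I-(I-D_b)^2$, telescoping yields
$$\sum_{b>c}\Phi_{b-1,c}^TD_b\Phi_{b-1,c}\preceq I.$$
With the block formulas, this proves the bounds on $K_SX_S$ and on the columns of $K_S-H_S$. Reversing the batches transposes $K_S$, and the same argument gives the transposed bounds.

For a long fold, $a_*:=a_{b_*}=8\kappa+hT\ge m/8$. From $1-2/a\le(1-1/a)^2$ we get $\|\Phi_{b_*,b}\|\le(a_b/a_*)^2$. So the rows of $Z$ have norm at most $4m/(\lambda a_*)$. Put $\Psi_b=\Phi_{b_*,b}\Phi_{b_*,b}^T$. Summation by parts gives
$$Z^TZ\preceq\sum_b\eta_b(\Psi_b-\Psi_{b-1})\preceq\eta_{b_*}I+\sum_{b<b_*}(\eta_b-\eta_{b+1})\Psi_b\preceq\frac{4m}\lambda\Big(\frac1{a_*}+\frac{hT}{a_*^2}\Big)I.$$
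This proves (5). ∎

### D.2 The First-order Error

Define $\Xi\in\mathbb R^{n\times d}$ by $\Xi_{I_a}=E_{I_aS}K_S^TX_S$, where $S$ is the long fold in $V_a$. Define $\Xi'$ likewise from $J_a$ and $V_a'$. Put $\tau=\kappa^2/\lambda$.

**Lemma 4.** The following hold for $\Xi$, and also for $\Xi'$.

(i) $\mathbb E\|\Xi\|_{2,\infty}\lesssim\big((\sqrt{\kappa d}+\log\lambda)/\lambda\big)^{1/2}$.

(ii) There is a decomposition $\Xi=\Xi^{(1)}+\Xi^{(2)}$ with
$$\mathbb E\|\Xi^{(1)}\|_{2,\infty}\lesssim\tau^{1/6},\qquad\mathbb E\gamma_2(\Xi^{(2)}X^T)\lesssim\tau^{1/3}.$$

*Proof.* Treat each $I_a$ separately. It is disjoint from $S$, and the rows are $\xi_i=\sum_{k\in S}E_{ik}z_k$, with $Z$ as in (5).

(i) In (F2) we have $b\lesssim1/\lambda$ and $\sigma^2\lesssim\|x_i\|/\lambda$. By Cauchy–Schwarz,
$$s\le\sum_kP_{ik}\|z_k\|^2\le\sqrt L\,\|Z\|_{2,\infty}\|Z\|_F\lesssim\sqrt{\kappa d}/\lambda.$$
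Let $\pi_i=\frac12(1/n+\|x_i\|^2/\operatorname{tr}P)$, so that $\sum\pi_i=1$. Apply (F2) to row $i$ at level $t+\log(1/\pi_i)$, take a union bound, and integrate over $t$. The claim follows from
$$\|x_i\|\log(1/\pi_i)\le\log(2dL)+1\lesssim\sqrt{\kappa d}+\log\lambda$$
and $\log(1/\pi_i)\le\log(2n)\le\sqrt\lambda$.

(ii) Let $\rho=\tau^{1/3}\lambda^2$. Every nonempty submatrix $P_{IJ}$ has a row sum at most $\rho$ or a column sum at most $L^2/\rho$. Otherwise the square of its total would exceed $L^2|I||J|$, contradicting $\|P\|\le L$.

Remove such rows and columns one at a time. Assign the entries of a removed row to part 1 and those of a removed column to part 2. Then part 1 has row sums at most $\rho$, and part 2 has column sums at most $L^2/\rho$. Split $E$, and hence $\Xi$, accordingly.

For a row of $\Xi^{(1)}$, (F2) applies with $s\lesssim\rho/\lambda^2=\tau^{1/3}$. For the vector $\Xi^{(2)}x_j$, it applies with
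$$s\le(L^2/\rho)\|Zx_j\|^2\lesssim\tau^{2/3}.$$
In both cases $\sigma^2\lesssim1/\lambda$ and $b\lesssim1/\lambda$. Maximizing over rows or over $j$ therefore adds at most $C\sqrt{\ell/\lambda}$, which is dominated by both claimed bounds. Finally, $\gamma_2(\Xi^{(2)}X^T)\le\max_j\|\Xi^{(2)}x_j\|$. ∎

### D.3 Expanding along a Chain

A *chain* $S_1,\dots,S_g$ is one of the following:

- a single route, so that $g=h$;
- a route ending in $F$, followed by the reversal of a route ending in $F'$, so that $g=2h$.

Reversal also reverses the batches within each fold, and so transposes its matrices $\hat K_S$ and $K_S$.

Let $\hat{\mathbf K}^{-1}$ be the block matrix with diagonal blocks $\hat K_{S_a}^{-1}$ and subdiagonal blocks $-A_{S_{a+1}S_a}$. Define $\mathbf K$ in the same way from $P$, and put $N=\mathbf K^{-1}-\hat{\mathbf K}^{-1}$. The entries of $N$ are $0$ or $\pm E_{kl}$, and $N$ is strictly lower triangular in the batch order. Hence we have the finite expansion
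$$\hat{\mathbf K}=\sum_{r\ge0}\mathbf K(N\mathbf K)^r.\tag{6}$$

We use $\Theta$ for any product of at most $2h$ matrices $X_S^TK_SX_S$ or their transposes. Its value may change between occurrences. By Lemma 3, $\|\Theta-I\|\le n^{-3}$. For $b>a$, the $(S_b,S_a)$ block of $\mathbf K$ is $K_{S_b}X_{S_b}\Theta X_{S_a}^TK_{S_a}$. Consequently, with $H$ the diagonal matrix of step sizes,
$$\mathbf K=H+\mathbf K^\circ,\qquad|H|\le\eta,\qquad|\mathbf K^\circ|\le\beta\eta.\tag{7}$$
Moreover, $\mathbf Y=\mathbf KX_{S_1}$ and $\mathbf Z=\mathbf K^TX_{S_g}$ have spectral norm at most $\beta$ and row norms at most $2\eta$.

*No edge is reused.* For $I=I_a$ and $J=J_b$, the corresponding chain of length $g=2h$ gives
$$G_{JI}=A_{JS_g}\hat{\mathbf K}A_{S_1I}.$$
Neither end factor shares an edge with $N$, because $I_a\cap V_a=J_b\cap V_b'=\emptyset$. The two end factors could share an edge only if $I_a$ met $V_b'$ and $J_b$ met $V_a$. By Step 3, the first requires $a=b$ and the second requires $a\ne b$.

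Within any monomial, successive factors $N$ move to strictly later batches. Thus every product below that contains noise is a *word* in the sense of Appendix E, with deterministic matrices at its ends.

*Weights.* To apply Lemma 5, give each noise factor weight $\mu$ and each inner deterministic factor $B$ weight $|B|$. A deterministic factor carrying the column index of $G$ has weight equal to its largest column norm. For the row index, use the largest row norm. Weights multiply along products and add over sums. For example, $\mathbf KN$ and $\mathbf KE_{S_1I}$ have weight at most $\vartheta$, while $\mathbf KP_{S_1I}=\mathbf YX_I^T$ has weight at most $\beta$.

We need one sharper estimate:
$$\text{the block }\hat{\mathbf K}_{S_gS_1}\text{ has an expansion of weight at most }6\beta\eta.\tag{8}$$
To prove it, substitute (7) into the $r$-th term of (6). The products containing $\mathbf K^\circ$ have total weight at most
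$$\mu^r\eta^{r+1}\big((1+\beta)^{r+1}-1\big)\le2\beta\eta\vartheta^r.$$
The remaining product contributes to this block only if $r\ge h-1$, since $N$ advances by at most one fold. Its weight is then at most $2^{-r}\eta\vartheta^r\le\beta\eta\vartheta^r$. Summing over $r$ gives (8).

### D.4 The Dimension-free Bound

Expand $G_{JI}$ using (6), and write $A=P+E$ in each end factor. There are three kinds of terms.

- The terms with $r=0$ and at least one end factor $P$ sum to $X_J\Theta X_I^T+X_J\Theta\Xi_I^T+\Xi_J'\Theta X_I^T$. The rows of $\Xi$ and $\Xi'$ always have norm at most $\sqrt n$. So replacing each $\Theta$ by $I$ costs at most $n^{-2}$ in $\gamma_2$.
- The terms with $r\ge1$ and at least one end factor $P$ have total weight at most $2\mu(\beta^2+2\beta\vartheta)$.
- By (8), the terms with two end factors $E$ have total weight at most $6\mu^2\beta\eta=3\mu\beta\vartheta$.

Apply Lemma 5(i) and sum over the four blocks. We obtain $G=XX^T+X\Xi^T+\Xi'X^T+R$, where
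$$\mathbb E\gamma_2(R)\lesssim\mu\beta\vartheta+n^{-2}\lesssim\ell^{10}\tau^{1/2}.$$
Split $\Xi$ and $\Xi'$ by Lemma 4(ii), and move the contributions of their second parts into $R$. Lemma 1(ii) then gives
$$\mathbb E\,\tilde d(\hat X,X)\lesssim\tau^{1/6}+\ell^5\tau^{1/4}.$$

### D.5 The Dimension-dependent Bound

Here we expand each route separately. Write $W^TX_F=X+U$ and $W'^TX_{F'}=X+U'$, so that
$$G=(X+U')(X+U)^T+W'^TE_{F'F}W.\tag{9}$$

Let $Z$ be any of $\mathbf Z$, $K_FX_F$ and $K_{F'}X_{F'}$. Then $\|Z\|_{2,\infty}\|Z\|_F\le2\eta\beta\sqrt d$. Suppose that $M$ is a sum of words with deterministic right ends, of total weight $O(\mu\vartheta)$. Lemma 5(ii) and (4) give
$$\big(\mathbb E\|M^TZ\|_{2,\infty}\big)^2\lesssim\mu^2\vartheta^2\eta\beta\sqrt{d/L}\lesssim\frac{\ell^{20}\kappa}\lambda\cdot\frac{\sqrt{\kappa d}}\lambda\lesssim\frac{\sqrt{\kappa d}}\lambda.\tag{10}$$

For $I=I_a$, expansion (6) along the route through $V_a$ gives
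$$(X_I+U_I)^T=\Theta X_I^T+\Theta\Xi_I^T+\mathbf Z^T\sum_{r\ge0}(N\mathbf K)^rN\big(\mathbf YX_I^T+\mathbf KE_{S_1I}\big).$$
The sum has weight at most $2\mu(\beta+\vartheta)$. By (10) and Lemma 4(i),
$$\mathbb E\|U\|_{2,\infty}\lesssim\Big(\frac{\sqrt{\kappa d}+\log\lambda}\lambda\Big)^{1/2}.\tag{11}$$
The same bound holds for $U'$.

For the last term in (9), put $Y=K_FX_F$ and $Y'=K_{F'}X_{F'}$, and write
$$W=YX^T+W_0,\qquad W'=Y'X^T+W_0'.$$
The matrix $Y$ is the same for both column sets $I_a$, because their routes share the last fold. On $I=I_a$, the remainder $W_0$ is the sum of
$$Y(\Theta-I)X_I^T,\qquad\Big(\sum_{r\ge1}(\mathbf KN)^r\mathbf YX_I^T\Big)_F,\qquad\hat{\mathbf K}_{FS_1}E_{S_1I}.$$
By (4) and (8), $W_0$ has weight $O(\beta\vartheta)$, and so $W$ has weight $O(\beta)$. The same holds for $W_0'$ and $W'$. Now
$$W'^TE_{F'F}W=\Delta'X^T+X\Delta^T+R_0,$$
where
$$\Delta'=W'^TE_{F'F}Y,\qquad\Delta=W_0^TE_{FF'}Y',\qquad R_0=W_0'^TE_{F'F}W_0.$$
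Bound (10) applies to both $\Delta$ and $\Delta'$. Lemma 5(i) gives
$$\mathbb E\gamma_2(R_0)\lesssim\mu\beta^2\vartheta^2\lesssim\ell^{16}(\kappa/\lambda)^{3/2}\lesssim\kappa/\lambda.$$

Altogether,
$$G=XX^T+X(U+\Delta)^T+(U'+\Delta')X^T+(U'U^T+R_0).$$
Since $\gamma_2(U'U^T)^{1/2}\le\|U\|_{2,\infty}+\|U'\|_{2,\infty}$, Lemma 1(ii) and (11) give the first bound in Theorem 2. ∎

## E Technical Lemmas

Assume that $\|P\|\le L$ with $L\ge1$, so that $\|P\|_{2,\infty}\le\sqrt L$. A *word* of degree $r\ge1$ is a product
$$M=E_rB_{r-1}E_{r-1}\cdots B_1E_1$$
of $n\times n$ matrices with the following properties.

- Each $B_t$ is deterministic.
- The $(k,l)$ entry of $E_t$ is identically $0$, $E_{kl}$ or $-E_{kl}$. The diagonal is zero, and no unordered pair occurs twice in one $E_t$.
- The unordered pairs can be ranked so that, in every monomial with nonzero coefficient, the pairs taken from $E_1,\dots,E_r$ have strictly increasing ranks.

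**Lemma 5.** There is an absolute constant $C_1$ such that the following holds. Let $M$ be a word, and put $\mathsf w=(C_1\ell^3\sqrt L)^r\prod_t|B_t|$. Let $Q,Q'$ be deterministic, each with at most $n$ columns, all of norm at most $1$. Let $Z$ be deterministic. Then

(i) $\mathbb E\gamma_2(Q'^TMQ)\le\mathsf w$;

(ii) $\mathbb E\|Q^TM^TZ\|_{2,\infty}\le\mathsf w\,\big(\|Z\|_{2,\infty}\|Z\|_F/\sqrt L\big)^{1/2}$.

*Proof.* By scaling, assume that $|B_t|\le1$. Write $v^{\circ2}$ and $B^{\circ2}$ for entrywise squares. Let $\zeta_k=\|z_k\|^2$, so that $\|\zeta\|\le\|Z\|_{2,\infty}\|Z\|_F$. Note that $\|Pv^{\circ2}\|\le\sqrt L$ whenever $\|v\|\le1$.

*Step 1: long words.* By the ranking property, distinct monomials involve distinct sets of edges, and so are orthogonal. For $\|v\|\le1$,
$$\mathbb E\|Z^TMv\|^2\le\langle\zeta,PB_{r-1}^{\circ2}P\cdots B_1^{\circ2}Pv^{\circ2}\rangle\le\|\zeta\|L^{r-1/2}.$$
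Here $\|B_t^{\circ2}\|\le1$, because its row and column sums are at most $1$. If $r\ge\ell$, bound the norms in (i) and (ii) by Frobenius norms. This costs a factor at most $n\le e^r$, and proves both claims.

*Step 2: decoupling.* Let $r<\ell$. We use a random coloring (cf. de la Peña and Giné, 1999). Color the unordered pairs independently and uniformly with $r$ colors, and keep in $E_t$ only the pairs of color $t$. Each monomial survives with probability $r^{-r}$. By convexity, we may assume that $E_1,\dots,E_r$ are independent, at the cost of a factor $r^r\le\ell^r$.

*Step 3: a single vector.* Let $p=\lceil\ell\rceil$, and write $[\,\cdot\,]_p$ for the $L^p$ norm of a random variable. A maximum over $n$ variables costs at most $n^{1/p}\le e$ in this norm. If $v$ is independent of $E_t$, then (F2), applied conditionally on $v$, gives
$$\big[\|Z^TE_tv\|^2\big]_p\le C_2p^2\Big(\big[\langle P\zeta,v^{\circ2}\rangle\big]_p+\|\zeta\|_\infty\max_l\,[v_l^2]_p\Big).\tag{12}$$
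For $Z^T=\operatorname{diag}(c)^{1/2}B$ with $c\ge0$, we have $\zeta=(B^{\circ2})^Tc$.

Put $\nu^2=2C_2p^2L\ge1$. Start from a deterministic $v_0$ of norm at most $1$, and let $v_k=B_kE_kv_{k-1}$. Induction using (12) gives
$$\sup_{c\ge0,\ \|c\|\le1}\big[\langle c,v_k^{\circ2}\rangle\big]_p\le\nu^{2k}/\sqrt L\qquad(k\ge1).\tag{13}$$
The first step uses $\|Pv_0^{\circ2}\|\le\sqrt L$, and the later steps use $\|P\|\le L$. Using the given $Z$ in the last step yields
$$\big[\|Z^TMv_0\|^2\big]_p\le\nu^{2r}\|\zeta\|/\sqrt L.$$
Maximizing over the columns of $Q$ proves (ii).

*Step 4: levels.* View an entry of $M$ as a sum over paths through $2r$ layers, numbered $0,\dots,2r-1$, each a copy of the vertex set. Between layers $u-1$ and $u$, put $\Pi_u=P/L$ for odd $u$ and $\Pi_u=B_{u/2}^{\circ2}$ for even $u$.

Let $\Gamma$ be the symmetric block matrix with identity diagonal blocks and $(t,u)$ block $\Pi_t\cdots\Pi_{u+1}$ for $t>u$. It is entrywise nonnegative, and $\|\Gamma\|\le2r$. Hence at least half of the row sums of any principal submatrix are at most $4r$.

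Starting from all $2rn$ points, give level $1$ to those with row sum at most $4r$. Delete them, and repeat to define levels $2,3,\dots$. This creates $O(\ell)$ levels, and every point $y$ satisfies
$$\sum_{y':\ \operatorname{level}(y')\ge\operatorname{level}(y)}\Gamma_{yy'}\le4r.\tag{14}$$

*Step 5: factoring at the highest point.* Classify the paths by their largest level $s$ and the first layer $t$ at which it occurs. The contribution of one class to entry $(j,i)$ of $Q'^TMQ$ is an inner product $\langle f_j',f_i\rangle$, taken over the level-$s$ points of layer $t$.

Here $f_i$ is column $i$ of $Q$, propagated to layer $t$ through points of level below $s$. Similarly, $f_j'$ is column $j$ of $Q'$, propagated backwards through points of level at most $s$. Restricting the factors in this way preserves the hypotheses of Step 3.

Let $c_t$ be the indicator of the level-$s$ points in layer $t$. For $u<t$, let $c_u$ be $\Pi_{u+1}^Tc_{u+1}$ restricted to the allowed points of layer $u$. By (14), $\|c_u\|_\infty\le4r$ for all $u\le t$.

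Let $\phi_k$ be the $L^p$ norm of $\langle c_u,v^{\circ2}\rangle$, where $v$ is the propagated vector after $k$ noise factors, in layer $u=\min\{2k,t\}$. Then $\phi_0\le4r$, and (12) and (13) give
$$\phi_k\le C_2p^2\big(L\phi_{k-1}+4r\nu^{2k-2}\big).$$
So $\phi_k\le4r\nu^{2k}$. If $f_i$ involves $k$ noise factors, it follows that $[\|f_i\|^2]_p\le4r\nu^{2k}$. By the symmetry of $\Gamma$, also $[\|f_j'\|^2]_p\le4r\nu^{2(r-k)}$.

The expected $\gamma_2$ norm of one class is therefore at most
$$\mathbb E\big(\max_j\|f_j'\|\max_i\|f_i\|\big)\le4er\nu^r.$$
Summing over the $O(r\ell)$ classes and restoring the decoupling factor gives $Cr^2\ell(\ell\nu)^r\le(C_1\ell^3\sqrt L)^r$. This proves (i). ∎

**Lemma 6.** There is a statistic $\hat L$ such that, for large $n$ and every RDPG with $\lambda_d\ge\ell^5$,
$$\mathbb P\big(\lambda_1/4\le\hat L\le16\lambda_1\big)\ge1-C\ell^4/\lambda_d.$$

*Proof.* Let $k=\lceil\ell\rceil$. Assign the vertices independently and uniformly to sets $B_0,\dots,B_k$, and put
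$$M=A_{B_kB_{k-1}}\cdots A_{B_1B_0},\qquad\hat L=(k+1)(\mathbf 1^TM\mathbf 1)^{1/k}.$$
Write $\Sigma_a=X_{B_a}^TX_{B_a}$, $\theta=\lambda_1/(k+1)$ and $\theta'=\theta\big(1+\frac1{4(k+1)}\big)$. By (F1), with probability at least $1-1/n$,
$$\|\Sigma_a-X^TX/(k+1)\|\le\theta'-\theta\qquad\text{for all }a.$$
Fix such a partition. Then $\mathbb E\,\mathbf 1^TM\mathbf 1\le n\theta'^k\le2n\theta^k$. By Markov's inequality, $\mathbf 1^TM\mathbf 1\le2n^2\theta^k$ except with probability $1/n$.

For the lower bound, let $u\ge0$ be a unit Perron vector of $P$. Then $\mathbf 1^TM\mathbf 1\ge u^TMu$. Write $u=Xv/\sqrt{\lambda_1}$, where $v$ is a unit leading eigenvector of $X^TX$. We have
$$\mathbb E\,u^TMu=\frac{v^T\Sigma_k\cdots\Sigma_0v}{\lambda_1}\ge\frac{2\theta^{k+1}-\theta'^{k+1}}{\lambda_1}\ge\frac{\theta^k}{2(k+1)}.$$

Expand each factor of $M$ as $P+E$. The resulting terms are orthogonal. Each block of $P$ has norm at most $\theta'$, and $\|B^{\circ2}\|\le\|B\|^2$ for every matrix $B$. As in Step 1 above, a term with $j$ noise factors therefore has second moment at most $\theta'^{2k-j}$. Hence
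$$\operatorname{Var}(u^TMu)\le\theta'^{2k}\big((1+1/\theta')^k-1\big)\lesssim k\theta^{2k-1}.$$
By Chebyshev's inequality, $u^TMu\ge\theta^k/(4k+4)$ except with probability $C\ell^4/\lambda_1$. Taking $k$-th roots, and noting that $1/n\le1/\lambda_d$, completes the proof. ∎
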